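# ON THE EXACT RATE OF NEWTON'S METHOD UNDER UNIFORM CONTINUITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Fréchet derivative of an operator has a concave modulus of continuity $w$, the errors of Newton's method near a regular solution satisfy $e_{n+1}\le Ce_nw(e_n)$. We ask whether one operator can satisfy the reverse inequality for all starting points and all solutions in a ball, as the right-hand side of the equation varies. On the real line this is possible if and only if $w(t)=O(t)$. It is possible in some finite-dimensional space if and only if $w$ has positive lower index. In $\ell^2$ and in $C[0,1]$ it is possible for every $w$. In particular, for $1<p<2$ and $d>p/(p-1)$, there is an operator on a ball of $\mathbb R^d$ for which every nonconstant local Newton sequence has exact Q-order $p$. For $15/8<p<2$ such an operator exists in the plane.

*Mathematics Subject Classification:* 65J15, 65H10, 47J25, 26B35.

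*Keywords:* Newton's method, Banach space, uniform continuity, majorizing sequence, exact order of convergence.

## 1. Introduction

This paper deals with the speed at which a solution $x^\star$ of
$$F(x)=y \tag{1.1}$$
is approximated by Newton's method (**NM**)
$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n)-y\big)\qquad(n\ge0). \tag{1.2}$$
Here $F$ is a Fréchet differentiable operator from an open ball $U(\bar x,R)$ of a nonzero real Banach space $X$ into a Banach space $Y$. We write $e_n=\|x_n-x^\star\|$.

A *modulus* is a continuous, concave, non-decreasing function $w\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every uniformly continuous map on a ball admits one. We assume that $F'(\bar x)$ is invertible and that
$$\|F'(\bar x)^{-1}(F'(x)-F'(z))\|\le w(\|x-z\|)\qquad(x,z\in U(\bar x,R)). \tag{1.3}$$

Semilocal convergence under (1.3), with $x_0=\bar x$, was studied by Appell, De Pascale, Lysenko and Zabrejko [1]. Argyros and Khattri [2] refined the analysis with a center modulus $w_0$, which bounds the left side of (1.3) for $z=x_0$, and with a modulus $v(r,\cdot)$ on each ball $U(x_0,r)$. Their basic majorizing sequence is
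$$t_0=0,\quad t_1=\eta,\quad t_{n+2}-t_{n+1}=\frac{W(t_{n+1}-t_n)}{1-w_0(t_{n+1})},\qquad W(t)=\int_0^tw(s)\,ds, \tag{1.4}$$
where $\eta\ge\|x_1-x_0\|$. Note that $tw(t)/2\le W(t)\le tw(t)$.

Bounds of this kind are known to be sharp in several senses. Gragg and Tapia [7] obtained optimal error bounds in the Lipschitz case, and Ferreira [6] obtained optimal convergence radii under majorant conditions. Attainable orders for scalar equations are surveyed by Cătinaş [5]. Wang, Chen and Xia [14] recently proved that the order $1+\alpha$ of (**NM**) is minimax optimal for monotone concave scalar equations with $\alpha$-Hölder derivative.

Outside the Lipschitz case, the usual examples are slow only at specially placed solutions. The function $x+|x|^{1+\alpha}$ gives order $1+\alpha$ for $y=0$, but order $2$ for every other small $y$. A strictly monotone concave function gives local quadratic convergence for almost every $y$, since its derivative is differentiable almost everywhere. Condition (1.3), however, singles out no solution. This raises a question that we have not found in the literature: *can (1.4) give the true rate, for one operator, for all starting points and all right-hand sides at once?*

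Let
$$\mathcal N_z(x)=x-F'(x)^{-1}(F(x)-F(z))$$
be the Newton step for the equation whose solution is $z$.

**Definition 1.1.** An operator $F$ satisfying (1.3) is *$w$-exact* if there are $c>0$ and a ball $U$ centered at $\bar x$, on which $F'$ is invertible, such that
$$\|\mathcal N_z(x)-z\|\ge c\,\|x-z\|\,w(\|x-z\|)\qquad\text{for all }x,z\in U. \tag{1.5}$$
We then say that $X$ *carries* a $w$-exact operator.

The answer involves the *lower index* $\operatorname{ind}w\in[0,1]$. This is the supremum of the $\alpha\ge0$ for which there is a constant $C$ with
$$w(\theta t)\le C\theta^\alpha w(t)\qquad(0<\theta,t\le1). \tag{1.6}$$
Positivity of the index is equivalent to the classical condition $\int_0^tw(s)\,ds/s=O(w(t))$; see [4]. We prove the following.

- The line carries a $w$-exact operator if and only if $w(t)=O(t)$.
- The plane carries a $t^\alpha$-exact operator if $7/8<\alpha\le1$.
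- For $d\ge3$, the space $\mathbb R^d$ carries a $w$-exact operator if $\operatorname{ind}w>1/(d-1)$.
- If $\operatorname{ind}w=0$, no finite-dimensional space carries one.
- The spaces $\ell^2$ and $C[0,1]$ carry one for every $w$.

We do not claim that the thresholds $7/8$ and $1/(d-1)$ are optimal.

Our operators are sums over many scales, as in Assouad's embedding theorem [3]. The difficulty is that such embeddings raise the dimension, whereas (**NM**) needs as many equations as unknowns. We overcome it with oscillations in the manner of Nash [9] and Gromov [8]. Keeping each new oscillation orthogonal to directions already in use is also an idea from [9], applied to snowflake embeddings by Tao [13]. In infinite dimensions we use Schoenberg's Gaussian embedding [12], Oskolkov's choice of scales [10], and a splitting into two lacunary series like that of Ramey and Ullrich [11].

Section 2 contains the constructions and the obstructions, stated for Taylor remainders. Section 3 derives the results for (**NM**), and Section 4 gives applications.

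## 2. Operators with large Taylor remainders

For a differentiable map $G$ put
$$T_G(x,h)=G(x+h)-G(x)-G'(x)h.$$
We call $G$ *$w$-curved* on a ball if there are $c,C>0$ such that
$$\|G'(x+h)-G'(x)\|\le Cw(\|h\|),\qquad\|T_G(x,h)\|\ge c\|h\|w(\|h\|) \tag{2.1}$$
whenever $x$ and $x+h$ lie in the ball. Since $w(\lambda t)\le\max\{1,\lambda\}w(t)$, this property is unchanged by passing to equivalent norms.

The quotient $w(t)/t$ is non-increasing. So either $w(t)\asymp t$ near $0$, or $w(t)/t\to\infty$ as $t\to0$. In the first case, $x\mapsto|x|^2u$ is $w$-curved on the unit ball of $\mathbb R^n$ for any vector $u\ne0$. Here and below $|\cdot|$ is the Euclidean norm.

We first need a periodic map into the plane whose second derivative vanishes in no direction.

**Lemma 2.1.** *For every $n\ge1$ there are smooth maps $\Phi,N\colon\mathbb R^n\to\mathbb C$, $2\pi$-periodic in each variable, such that $|N|=1$ and*
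$$\operatorname{Re}\big(\overline{N(x)}\,\Phi''(x)[h,h]\big)\ge|h|^2\qquad(x,h\in\mathbb R^n). \tag{2.2}$$

*Proof.* It suffices to make the form in (2.2) positive definite at every point. We can then divide $N$ by $|N|$ and multiply $\Phi$ by a constant.

For $\delta>0$ let
$$P(u)=\delta\cos^2u+i\cos u,\qquad\nu(u)=1-4i\delta\cos u.$$
Then
$$\operatorname{Re}(\bar\nu P'')=2\delta(\sin^2u-\cos^2u)+4\delta\cos^2u=2\delta.$$
This settles $n=1$.

Given $\Phi,N$ on $\mathbb R^n$, define
$$\Phi_1(x,u)=\Phi(x)+\mu N(x)P(u),\qquad N_1(x,u)=N(x)\nu(u).$$
Fix $\delta$ so small that $\operatorname{Re}(\overline{N_1}\,\Phi''[h,h])\ge\frac34|h|^2$. With $C$ independent of $\mu>0$, we obtain
$$\begin{aligned}
\operatorname{Re}\big(\overline{N_1}\,\Phi_1''[(h,\tau),(h,\tau)]\big)
&\ge\tfrac34|h|^2+2\mu\delta\tau^2-C\mu(|h|^2+|h||\tau|)\\
&\ge(\tfrac12-C\mu)|h|^2+(2\mu\delta-C^2\mu^2)\tau^2.
\end{aligned}$$
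This is positive definite for small $\mu$, which completes the induction. $\square$

In the next three proofs $M$ is a large parameter. Until $M$ has been fixed, constants denoted by $C$ are independent of $M$ and of the summation indices.

**Lemma 2.2.** *Let $n\ge1$, $m\ge3$ and $\operatorname{ind}w>1/(m-1)$. Then there is a $w$-curved map from a ball of $\mathbb R^n$ into $\mathbb R^m$.*

*Proof.* We may assume that $w(1)=1$ and $w(t)/t\to\infty$ as $t\to0$. Fix $\alpha\in(1/(m-1),1)$ for which (1.6) holds.

**Part I. The scales.** Choose $1=s_0>s_1>\cdots$ such that
$$a_k:=w(s_k)=M^ks_k.$$
For $\theta=s_{k+1}/s_k$, condition (1.6) gives $M\theta=a_{k+1}/a_k\le C\theta^\alpha$. Hence
$$a_{k+1}\le qa_k,\qquad s_{k+1}\le\frac qM\,s_k,\qquad\text{where }q=CM^{-\alpha/(1-\alpha)}. \tag{2.3}$$
Since $(m-2)\alpha>1-\alpha$,
$$q\to0\quad\text{and}\quad Mq^{m-2}\to0\qquad(M\to\infty). \tag{2.4}$$
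We assume $M\ge2$ and $q\le1/2$.

**Part II. The map.** Let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$, and identify $\mathbb C$ with the span of $u_1,u_2$. Take $\Phi,N$ from Lemma 2.1. Define a smooth periodic orthogonal matrix $S(x)$ by
$$Su_1=iN(x),\quad Su_2=u_m,\quad Su_3=N(x),\quad Su_{l+1}=u_l\quad(3\le l<m).$$
Put $O_0=I$ and
$$O_{k+1}(x)=O_k(x)S(x/s_k),\qquad G_k(x)=a_ks_kO_k(x)\Phi(x/s_k),\qquad G=\sum_{k\ge0}G_k.$$
The unit vector $\nu_k(x)=O_k(x)N(x/s_k)$ equals $O_{k+l}(x)u_{l+2}$ for $1\le l\le m-2$. Therefore
$$\nu_k(x)\perp O_j(x)\mathbb C\qquad(k<j\le k+m-2). \tag{2.5}$$

When the product defining $O_k$ is differentiated, the undifferentiated factors have norm one. By Leibniz' rule and (2.3),
$$\|O_k^{(l)}\|\le C\Big(\sum_{j<k}s_j^{-1}\Big)^l\le C\Big(\frac q{Ms_k}\Big)^l\qquad(l=1,2,3). \tag{2.6}$$
Consequently
$$\|G_k^{(l)}\|\le Ca_ks_k^{1-l}\quad(0\le l\le3),\qquad
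\|G_k''(x)-M^kO_k(x)\Phi''(x/s_k)\|\le CM^{k-1}. \tag{2.7}$$
The series for $G$ and $G'$ thus converge uniformly. If $s_{k+1}\le t=|h|\le s_k$, then
$$\|G'(x+h)-G'(x)\|\le C\sum_{j\le k}M^jt+C\sum_{j>k}a_j\le C(M^kt+a_{k+1})\le Cw(t).$$

**Part III. The lower bound.** Let $\rho\in(0,1)$, to be fixed below, and let $0<t=|h|\le\rho$. Choose $k$ with $\rho s_{k+1}<t\le\rho s_k$, and put $\nu=\nu_k(x)$. Note that
$$a_{k+1}\le M^{k+1}t/\rho. \tag{2.8}$$
We estimate $\langle\nu,T_{G_j}(x,h)\rangle$ in four ranges of $j$.

For $j=k$, Taylor's formula, (2.2) and (2.7) give
$$\langle\nu,T_{G_k}(x,h)\rangle\ge\big(\tfrac12-C/M-C\rho\big)M^kt^2.$$

The terms with $j<k$ have total size at most $CM^{k-1}t^2$.

For $k<j\le k+m-2$, relation (2.5) gives
$$\langle\nu,T_{G_j}(x,h)\rangle=a_js_j\Big\langle\nu,\ \big(O_j(x+h)-O_j(x)\big)\Phi\Big(\frac{x+h}{s_j}\Big)-\big(O_j'(x)h\big)\Phi\Big(\frac x{s_j}\Big)\Big\rangle.$$
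By (2.6) this has size at most $Cqa_jt/M$. By (2.3) and (2.8), these terms have total size at most $C(q/\rho)M^kt^2$.

The terms with $j\ge k+m-1$ have total size at most
$$Ct\sum_{j\ge k+m-1}a_j\le Ctq^{m-2}a_{k+1}\le C\,\frac{Mq^{m-2}}\rho\,M^kt^2.$$

First fix $\rho$ small, and then fix $M$ large using (2.4). We obtain $|T_G(x,h)|\ge\frac14M^kt^2$. Finally,
$$\frac{w(t)}t\le\frac{w(\rho s_{k+1})}{\rho s_{k+1}}\le\frac{M^{k+1}}\rho,$$
so (2.1) holds on every ball of radius $\rho/2$. $\square$

In the plane there is no room for (2.5). Instead we make each oscillation almost convex in the direction currently being tested.

**Lemma 2.3.** *If $7/8<\alpha<1$, there is a $t^\alpha$-curved map from a ball of $\mathbb R^2$ into $\mathbb C$.*

*Proof.* Put $b=M^{1/(2-2\alpha)}$. Since $\alpha>7/8$,
$$M^2b^{-1/2}\to0\qquad(M\to\infty). \tag{2.9}$$

**Part I. The profile.** Fix a smooth odd function $\sigma\colon\mathbb R\to[-1,1]$ equal to $1$ on $[1,\infty)$. Let
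$$\theta(u)=A\,\sigma(40M\sin u).$$
The mean of $\sin\theta$ over a period is zero. The mean of $\cos\theta$ is positive for $A=\pi/2$. For $A=\pi/2+1/(10M)$ it is at most
$$\frac1{40M}-\frac12\sin\frac1{10M}<0,$$
because $|\theta|=A$ outside a fraction at most $1/(40M)$ of the period. Choose $A$ between these values so that $e^{i\theta}$ has mean zero. For large $M$,
$$|\theta|\le1.6,\qquad\cos\theta\ge-\frac1{10M},\qquad|\theta'|\le CM,\qquad|\theta''|\le CM^2. \tag{2.10}$$
There is a periodic function $P$ with $P''=e^{i\theta}$ and $|P|+|P'|\le C$.

**Part II. The map.** Define linear forms on $\mathbb R^2$ by
$$\xi_0(h)=h_1,\quad\xi_1(h)=h_2,\quad\xi_2(h)=\frac{h_1+h_2}{\sqrt2},\quad\xi_3(h)=\frac{h_1-h_2}{\sqrt2},\quad\xi_{j+4}=\xi_j.$$
They satisfy
$$\xi_{2k}(h)^2+\xi_{2k+1}(h)^2=|h|^2,\qquad\xi_{2k}^2-\xi_{2k+1}^2=2\xi_{2k+2}\xi_{2k+3}. \tag{2.11}$$
Let $\theta_j(x)=\theta(b^j\xi_j(x))$ and $\mu_j=M^{\lfloor j/2\rfloor}$. Define angles by
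$$\gamma_0=0,\qquad\gamma_{2k+1}=\gamma_{2k}+\tfrac12\theta_{2k},\qquad\gamma_{2k+2}=\gamma_{2k}+\tfrac34\theta_{2k}+\tfrac12\theta_{2k+1}.$$
Set $G=\sum_{j\ge0}G_j$, where
$$G_j(x)=\mu_jb^{-2j}e^{i\gamma_j(x)}P(b^j\xi_j(x)).$$
The leading part of $G_j''(x)[h,h]$ is
$$Q_j(x,h)=\mu_je^{i(\gamma_j(x)+\theta_j(x))}\xi_j(h)^2.$$
Indeed, (2.10) gives $\|\gamma_j^{(l)}\|\le C(Mb^{j-1})^l$ for $l=1,2$, and hence
$$\|G_j'\|\le C\mu_jb^{-j},\qquad|G_j''(x)[h,h]-Q_j(x,h)|\le C\mu_j\frac Mb|h|^2. \tag{2.12}$$
Since $\mu_j\le b^{j(1-\alpha)}$, the map $G$ is continuously differentiable. For $t=|h|\le1$ we have
$$\|G'(x+h)-G'(x)\|\le C\sum_jb^{j(1-\alpha)}\min\{t,b^{-j}\}\le Ct^\alpha.$$

**Part III. Positivity.** We claim that, for large $M$ and $j\in\{2k+2,2k+3\}$,
$$\operatorname{Re}\Big(e^{-i\gamma_j(x)}\sum_{l<j}Q_l(x,h)\Big)\ge\tfrac15M^kt^2. \tag{2.13}$$
The terms with $l<2k$ have total size at most $2M^{k-1}t^2$. Put $\delta=\frac14\theta_{2k}-\frac12\theta_{2k+1}$. Then $|\delta|\le1.2$, so $\cos\delta>1/3$. By (2.11),
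$$Q_{2k}+Q_{2k+1}=M^ke^{i\gamma_{2k+2}}\big(t^2\cos\delta+2i\,\xi_{2k+2}(h)\xi_{2k+3}(h)\sin\delta\big).$$
This proves (2.13) for $j=2k+2$.

For $j=2k+3$, put $\zeta=|\xi_{2k+2}(h)|$. We have $\gamma_j=\gamma_{2k+2}+\frac12\theta_{2k+2}$ and $\cos(\frac12\theta_{2k+2})>2/3$. Thus
$$\begin{aligned}
\operatorname{Re}\big(e^{-i\gamma_j}(Q_{2k}+Q_{2k+1}+Q_{2k+2})\big)
&\ge M^k\big(\tfrac29t^2-2\zeta t+\tfrac23M\zeta^2\big)\\
&\ge\Big(\frac29-\frac3{2M}\Big)M^kt^2,
\end{aligned}$$
and (2.13) follows again.

**Part IV. The lower bound.** Let $0<t\le b^{-3/2}$. Choose $j\ge2$ with $b^{-j-1/2}<t\le b^{-j+1/2}$, and put $k=\lfloor j/2\rfloor-1$.

On the segment $[x,x+h]$, the angles $\gamma_j$ and $\gamma_l+\theta_l$ $(l<j)$ vary by at most $CMb^{j-1}t\le CMb^{-1/2}$. By (2.12), for $z$ on this segment the sum $\sum_{l\le j}G_l''(z)[h,h]$ differs from
$$\sum_{l<j}Q_l(x,h)+M^{k+1}e^{i(\gamma_j(x)+\theta_j(z))}\xi_j(h)^2$$
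by at most $CM^{k+2}b^{-1/2}t^2$. Taylor's formula with integral remainder, (2.10) and (2.13) now give
$$\operatorname{Re}\Big(e^{-i\gamma_j(x)}\sum_{l\le j}T_{G_l}(x,h)\Big)\ge\frac12\Big(\frac15-\frac1{10}-CM^2b^{-1/2}\Big)M^kt^2.$$
The remaining terms satisfy
$$\sum_{l>j}|T_{G_l}(x,h)|\le CtM^{k+2}b^{-j-1}\le CM^2b^{-1/2}M^kt^2.$$
By (2.9), we can fix $M$ so that $|T_G(x,h)|\ge M^kt^2/40$. For this $M$ we have $M^k\asymp b^{j(1-\alpha)}\asymp t^{\alpha-1}$, which proves (2.1). $\square$

**Lemma 2.4.** *Let $X=\ell^2$ or $X=C[0,1]$. For every modulus $w$ there is a $w$-curved map from a ball of $X$ into $X$.*

*Proof.* **Part I. One scale.** We first find a real Banach space $Z$ and a bounded map $\Phi\colon X\to Z$, with bounded and Lipschitz derivative, such that
$$\|T_\Phi(x,h)\|\asymp\min\{\|h\|,\|h\|^2\}\qquad(x,h\in X). \tag{2.14}$$
We use the estimate $|e^{iu}-1-iu|\asymp\min\{|u|,u^2\}$ for real $u$.

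For $X=C[0,1]$, it shows that $Z=C([0,1];\mathbb C)$ and $\Phi(x)=e^{ix(\cdot)}$ have the required properties.

For $X=\ell^2$, let $\Gamma(x)=\sum_lx_l\omega_l$, where $\omega_l$ are the coordinates on $\Omega=\mathbb R^{\mathbb N}$ with standard Gaussian measure. Take $Z=L^2(\Omega;\mathbb C)$ and $\Phi(x)=e^{i\Gamma(x)}$. The variable $\Gamma(h)$ is Gaussian with variance $\|h\|^2$. This gives $\Phi'(x)h=i\Gamma(h)\Phi(x)$ and (2.14). Moreover,
$$\|(\Phi'(x)-\Phi'(z))h\|\le\|\Gamma(x-z)\|_{L^4}\|\Gamma(h)\|_{L^4}=\sqrt3\,\|x-z\|\|h\|.$$

In both cases $Z\oplus Z$ is isomorphic to a subspace of $X$. For $C[0,1]$ this follows from the Banach–Mazur theorem, by which every separable Banach space embeds isometrically in $C[0,1]$. It therefore suffices to construct a $w$-curved map into $Z\oplus Z$. If $w(t)\asymp t$ near $0$, the map $(\Phi,0)$ will do.

**Part II. All scales.** Suppose that $w(t)/t\to\infty$ as $t\to0$. Let $s_0=1$, and let $s_{k+1}$ be the largest $s\in(0,s_k)$ such that
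$$w(s)\le\frac{w(s_k)}M\qquad\text{and}\qquad\frac{w(s)}s\ge M\,\frac{w(s_k)}{s_k}.$$
At $s=s_{k+1}$, one of these inequalities is an equality.

Put $g_j(t)=w(s_j)\min\{1,t/s_j\}$. For $s_{k+1}\le t\le s_k$, let $g=\max\{g_k(t),g_{k+1}(t)\}$. Then
$$\frac{w(t)}M\le g\le w(t),\qquad\sum_{j\ne k,k+1}g_j(t)\le\frac{2g}{M-1}. \tag{2.15}$$
Indeed, equality in the first condition gives $w(t)\le Mg_{k+1}(t)$, and equality in the second gives $w(t)\le Mg_k(t)$. The other two bounds follow from concavity and from summing geometric series.

Let $G_j(x)=w(s_j)s_j\Phi(x/s_j)$. For $t=\|h\|$ we have, uniformly in $j$ and $M$,
$$\|G_j'(x+h)-G_j'(x)\|\le Cg_j(t),\qquad\|T_{G_j}(x,h)\|\asymp t\,g_j(t).$$
Define
$$G=\Big(\sum_{j\text{ even}}G_j,\ \sum_{j\text{ odd}}G_j\Big).$$
Both series and their derivatives converge uniformly, and (2.15) gives the first inequality in (2.1). The terms $G_k$ and $G_{k+1}$ lie in different components. In the component containing the one that realizes $g$, the remainder has norm at least $(1/C-C/M)\,tg$. For large $M$ this gives the second inequality. $\square$

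We turn to the obstructions.

**Lemma 2.5.** *Let $X$ be finite-dimensional, and let $G$ be a $w$-curved map from a ball of $X$ into $X$. Then $\operatorname{ind}w>0$. If $\dim X=1$, then $w(t)=O(t)$.*

*Proof.* **Part I. The line.** Take an interval $[a,b]$ inside the ball, with $a<b$. For small $t>0$, the continuous function $T_G(\cdot,t)$ has no zero on $[a,b]$, so it has constant sign. Hence
$$\begin{aligned}
c(b-a)\,tw(t)&\le\Big|\int_a^bT_G(x,t)\,dx\Big|\\
&=\Big|\int_0^t\big(G(b+s)-G(b)-G(a+s)+G(a)\big)\,ds\Big|\le t^2\sup|G'|.
\end{aligned}$$

**Part II. Finite dimension.** We may assume that the ball is centered at $0$ and that $C=1$ in (2.1). Suppose that $\operatorname{ind}w=0$.

If for some $n\ge2$ we had $w(t/n)\le w(t)/2$ for all small $t$, iteration would give (1.6) with $\alpha=\log2/\log n$. So there are $r_n\to0$ with $w(r_n/n)>w(r_n)/2$. On the closed unit ball define, for large $n$,
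$$G_n(u)=\frac{T_G(0,r_nu)}{r_nw(r_n)}.$$
These maps are $1$-Lipschitz and vanish at $0$. Whenever $u$ and $u+h$ lie in that ball,
$$\|T_{G_n}(u,h)\|\ge\tfrac c2\|h\|\qquad\text{if }\|h\|\ge1/n. \tag{2.16}$$

A subsequence converges uniformly to a Lipschitz map. By Rademacher's theorem, the limit is differentiable at some interior point $a$. Put $\varepsilon=c/16$. We can then choose an affine map $A$, a radius $\rho>0$, and an index $n>1/\rho$ such that $H=G_n-A$ satisfies
$$\|H\|\le\varepsilon\rho\qquad\text{on }\overline U(a,2\rho)\subset U(0,1).$$

Since $T_H=T_{G_n}$, estimate (2.16) gives, for $u\in\overline U(a,\rho)$ and $\|h\|=\rho$,
$$\|H'(u)h\|\ge(c/2-2\varepsilon)\rho\ge c\rho/4.$$
As $X$ is finite-dimensional, $H'(u)$ is invertible and $\|H'(u)^{-1}\|\le4/c$. For a linear functional $\ell$ of norm one, the function $g=\ell\circ H$ therefore satisfies $\|g'\|\ge c/4$ on $\overline U(a,\rho)$.

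On the other hand, $g(u)+3\varepsilon\|u-a\|$ is at most $\varepsilon\rho$ at $a$ and at least $2\varepsilon\rho$ on the boundary of this ball. It thus attains its minimum at an interior point. There $\|g'\|\le3\varepsilon<c/4$, a contradiction. $\square$

**Remark 2.6.**

a. The target dimension in Lemma 2.2 does not depend on $n$, which is what allows $m=n$. By contrast, a map with $|G(x)-G(z)|\asymp|x-z|^\alpha$, as in [3], requires $m\ge n/\alpha$, by comparison of Hausdorff dimensions.

b. If $w(t)/t\to\infty$, the maps of Lemmas 2.2–2.4 are defined on the whole space and are bounded together with their derivatives. They satisfy (2.1) for every $x$ and every $h$ below a fixed size.

## 3. Two-sided convergence analysis of (NM)

The link with Section 2 is the identity
$$\mathcal N_z(x)-z=F'(x)^{-1}T_F(x,z-x). \tag{3.1}$$

**Theorem 3.1.** *The space $X$ carries a $w$-exact operator in each of the following cases, the norm on $\mathbb R^d$ being arbitrary:*

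1. *$X=\mathbb R^d$, $d\ge1$, and $w(t)=O(t)$;*
2. *$X=\mathbb R^2$ and $w(t)=t^\alpha$ with $7/8<\alpha<1$;*
3. *$X=\mathbb R^d$, $d\ge3$, and $\operatorname{ind}w>1/(d-1)$;*
4. *$X=\ell^2$ or $X=C[0,1]$, and $w$ is any modulus.*

*The operator can be chosen so that (1.3) remains true when $F'(\bar x)^{-1}$ is replaced by $F'(x_0)^{-1}$, for any $x_0$ in its domain.*

*Proof.* In each case Section 2 provides a map $G\colon U(0,R)\to X$ satisfying (2.1). Reduce $R$ so that $w(R)\le1$, and put
$$F(x)=x+\frac1{2C}\,T_G(0,x).$$
Then $F'(0)=I$ and $\|F'(x)-F'(z)\|\le\frac12w(\|x-z\|)$. Hence $\|F'(x)\|\le3/2$ and $\|F'(x)^{-1}\|\le2$ on the ball. This proves (1.3) in the stated form. Since $T_F=T_G/(2C)$, identity (3.1) gives (1.5) with constant $c/(3C)$. $\square$

For an exact operator, the recurrence (1.4) governs every step from both sides, up to a constant factor.

**Theorem 3.2.** *Let $F$ be $w$-exact. There are $r,\kappa>0$ with the following property. For all distinct $x_0,x^\star\in U(\bar x,r)$, the sequence generated by* (**NM**) *with $y=F(x^\star)$ is well defined and converges to $x^\star$ without reaching it. With $d_n=\|x_{n+1}-x_n\|$, it satisfies, for all $n\ge0$,*
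$$\kappa W(e_n)\le e_{n+1}\le2W(e_n),\qquad\kappa W(d_n)\le d_{n+1}\le2W(d_n). \tag{3.2}$$

*Proof.* Replacing $F$ by $F'(\bar x)^{-1}F$ does not change the maps $\mathcal N_z$, so assume $F'(\bar x)=I$. Choose $r$ such that $w(3r)\le1/4$ and (1.5) holds on $U(\bar x,3r)$. On this ball $\|F'\|\le2$ and $\|(F')^{-1}\|\le2$. By (1.3), (1.5) and (3.1),
$$\tfrac c2W(\|h\|)\le\|T_F(x,h)\|\le W(\|h\|). \tag{3.3}$$
Since $e_0<2r$, induction gives $e_{n+1}\le2W(e_n)\le e_n/2$, and the iterates remain in $U(\bar x,3r)$. Condition (1.5) gives $e_{n+1}\ge cW(e_n)>0$. Finally,
$$x_{n+2}-x_{n+1}=-F'(x_{n+1})^{-1}T_F(x_n,x_{n+1}-x_n).$$
Together with (3.3), this proves (3.2) with $\kappa=c/4$. $\square$

In the cases excluded by Lemma 2.5, exactness fails even if the constant in (1.5) is allowed to depend on the solution.

**Theorem 3.3.** *Let $X$ be finite-dimensional, and let $F$ satisfy (1.3) on a ball $U$ on which $F'$ is invertible. Assume that $\operatorname{ind}w=0$, or that $\dim X=1$ and $w(t)/t\to\infty$ as $t\to0$. Then*
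$$\liminf_{x\to z}\frac{\|\mathcal N_z(x)-z\|}{\|x-z\|\,w(\|x-z\|)}=0 \tag{3.4}$$
*for all $z$ in a dense $G_\delta$ subset of $U$.*

*Proof.* Let $V_n$ be the set of $z\in U$ for which the quotient in (3.4) is less than $1/n$ at some $x\in U$ with $0<\|x-z\|<1/n$. This set is open.

Suppose that $V_n$ is not dense. Then it misses a closed ball in $U$ of diameter less than $1/n$. On that ball $(F')^{-1}$ is bounded, and the quotient is at least $1/n$ for all pairs of distinct points. By (3.1), the map $F'(\bar x)^{-1}F$ is $w$-curved there. This contradicts Lemma 2.5.

Baire's theorem now shows that $\bigcap_nV_n$ is dense, and (3.4) holds on this set. $\square$

Theorems 3.1 and 3.3 give three characterizations.

**Corollary 3.4.**

a. *The line carries a $w$-exact operator if and only if $w(t)=O(t)$.*

b. *Some finite-dimensional space carries a $w$-exact operator if and only if $\operatorname{ind}w>0$.*

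c. *The space $\mathbb R^d$ carries a $t^\alpha$-exact operator for some $\alpha\in(0,1)$ if and only if $d\ge2$.*

**Remark 3.5.** Example 4.3 of [2] shows that $w/w_0$ can be arbitrarily large. For a $w$-exact operator, this ratio is bounded near $0$, with a bound independent of the starting point. Indeed, let $x_0\in U$, and let $w_0$ be a non-decreasing center modulus at $x_0$. For small $t=\|h\|$,
$$c\,tw(t)\le\|F'(x_0)^{-1}T_F(x_0,h)\|\le tw_0(t).$$
Thus $w_0(t)\ge cw(t)$. The same argument gives $v(r,t)\ge cw(t)$ for small $t<r$.

## 4. Applications

### 4.1. Application - I

Let $w(t)=t^{p-1}$ with $1<p<2$. Then $\operatorname{ind}w=p-1$, and case 3 of Theorem 3.1 applies when $d>p/(p-1)$. For the resulting operator, (3.2) reads
$$\frac\kappa p\,e_n^{\,p}\le e_{n+1}\le\frac2p\,e_n^{\,p}.$$
So (**NM**) has exact Q-order $p$ for every pair of distinct points $x_0,x^\star$ in a ball. Every $p\in(3/2,2)$ occurs in this way in $\mathbb R^3$, and every $p\in(4/3,2)$ in $\mathbb R^4$. By case 2, every $p\in(15/8,2)$ occurs in the plane. No $p\in(1,2)$ occurs on the line.

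The least possible dimension is therefore $2$ for $15/8<p<2$. We have not determined it for smaller $p$, and we do not know whether it tends to infinity as $p\to1$.

### 4.2. Application - II

We finish with moduli that are not powers, and with perturbations of smooth equations.

**Example 4.1.** Let $w(t)=t\log(1/t)$ near $0$, so that $\operatorname{ind}w=1$. There is an operator on a ball of $\mathbb R^3$ for which all the sequences in Theorem 3.2 satisfy
$$e_{n+1}/e_n^2\asymp\log(1/e_n)\qquad(n\to\infty).$$
Its derivative is Hölder continuous with every exponent below $1$, yet none of these sequences converges Q-quadratically.

**Example 4.2.** Let $w(t)=(\log(1/t))^{-\beta}$ near $0$, where $\beta>0$. Then $\operatorname{ind}w=0$, so no finite system of equations is $w$-exact. Exact operators do exist in $\ell^2$ and $C[0,1]$. For them, (3.2) shows that $\lambda_n=\log(1/e_n)$ satisfies
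$$\lambda_{n+1}=\lambda_n+\beta\log\lambda_n+O(1).$$
The increments of $\lambda_n/\log\lambda_n$ therefore tend to $\beta$. Hence
$$e_n=n^{-(\beta+o(1))n}$$
for all distinct $x_0,x^\star$ in a ball.

**Example 4.3.** Let $(X,w)$ be as in Theorem 3.1, with $w(t)/t\to\infty$ as $t\to0$, and let $G\colon X\to X$ be as in Remark 2.6b. Let $H$ map a ball of $X$ into $X$ and have an $L$-Lipschitz derivative. The cubic integral operator on $C[0,1]$ in Example 4.2 of [2] is of this kind. For every $\varepsilon>0$ and all sufficiently small $t=\|h\|$,
$$\|T_{H+\varepsilon G}(x,h)\|\ge\varepsilon c\,tw(t)-\tfrac12Lt^2\ge\tfrac12\varepsilon c\,tw(t).$$
An upper bound of the same order follows from (2.1).

Consider any Newton sequence for $H(x)+\varepsilon G(x)=y$ that converges, without terminating, to a solution at which the derivative is invertible. By (3.1), it satisfies $e_{n+1}\asymp e_nw(e_n)$ as $n\to\infty$. Thus one arbitrarily small perturbation imposes the rate of (1.4) on all such sequences, whatever the right-hand side.
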